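# A Five-Halves Law for Detecting Link Failures in Noisy Undirected Agreement Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how quickly the best sparsely monitored consensus network can detect a link failure when every agent is driven by white noise. The networks are connected, undirected and unweighted, with bounded degrees and average degree at least a constant greater than two. Let $N$ be the number of agents per sensor. Let $\phi\le1$ be the root-mean-square state difference that a known open-loop input maintains across the links. For every such network, sensor placement and test, a fixed fraction of the links require time of order $N^{5/2}/(1+N\phi^2)$, up to a factor $\log^3N$. An evenly loaded four-dimensional torus with evenly spaced sensors attains this time for every link, up to logarithmic factors. Tori of all other dimensions $D\ge2$ are polynomially slower, wherever their sensors are placed. If $\phi\ge N^{-1/2}$, a probing input also isolates the failed link of the four-dimensional torus in the same time, up to logarithms of the network size.

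## I. Introduction

Rahimian and Preciado [1] showed that a link failure under the agreement protocol causes a jump in a derivative of the response at a remote node. They used this to place sensors that detect a failure at the instant it occurs. With enough derivatives, two sensors suffice for a directed cycle of any length. The noiseless theory has since been extended to higher-order agents [2], generic weights [3], and algebraic conditions for discerning topology changes [4], [5].

Noise turns the question of how many sensors are needed into a trade-off with time. The closest statistical results are those of Dhal, Abad Torres and Roy [6], on when noisy remote measurements allow asymptotically perfect detection of a link failure, and of Anguluri et al. [7], who compare sensor sets for detecting input changes by means of graph cuts. These concern a given network. Information bounds are known for parameters of stochastic heat equations [8], and dimension is known to limit the coherence of noisy consensus [9]. To the author's knowledge, the best trade-off between sensor density and detection time over all topologies has not been determined.

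This paper determines it, up to logarithms, for undirected networks of bounded degree and average degree at least $2+\eta$, with $\eta>0$ fixed. With one sensor per $N$ agents, the optimal time is $N^{5/2}$ without an input. It is $N^{3/2}$ when a known input maintains differences of order one across the links. The lower bounds hold even if the sensors are exact and the designer knows which link may fail and when. The four-dimensional torus attains both exponents.

Section II fixes the notation. Section III states and proves the lower bound. Section IV gives the matching sensor placement, with routines for detection and isolation. Section V treats other tori and the cycle, and Section VI concludes.

## II. Graphs and Gaussian Measures

Throughout, $\mathscr G=(\mathscr V,\mathscr E)$ is a connected simple undirected graph with $n$ vertices. The indicator vector of a vertex $v$ is $\delta_v$, and $|\cdot|$ is the Euclidean norm. For a link $e=\{v,w\}$ put $b_e=\delta_v-\delta_w$, with either orientation. The Laplacian is $L=\sum_eb_eb_e^T$, its pseudo-inverse is $L^+$, and $\Pi=LL^+$ projects onto the vectors with zero sum.

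The effective resistance of $e$ is $R_e=b_e^TL^+b_e\in(0,1]$. Taking a trace gives Foster's identity $\sum_eR_e=n-1$. A link is *$\varepsilon$-redundant* if $R_e\le1-\varepsilon$.

Every connected graph satisfies
$$\operatorname{tr}(\Pi e^{-tL})\le n\min(1,8/\sqrt t).\tag{1}$$
This follows from Nash's argument [10]. Let $g\ne0$ have zero sum, and choose its sign so that $\max g=\|g\|_\infty=h$. Follow a simple path from a maximizer to the first vertex where $g\le h/2$. This takes at most $2\|g\|_1/h$ links, so
$$g^TLg\ge \frac{h^3}{8\|g\|_1}\ge\frac{|g|^6}{8\|g\|_1^4}.$$
For $g=\Pi e^{-tL/2}\delta_v$ we have $\|g\|_1\le2$, so $y=|g|^2$ obeys $\dot y\le-y^3/128$. Hence $y\le8/\sqrt t$, and summing over $v$ gives (1).

Three standard statistical facts are used. First, if a symmetric matrix $E$ satisfies $E\succeq-\frac12I$, then
$$\mathrm{KL}\big(\mathcal N(h,I+E)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\big(|h|^2+\|E\|_{HS}^2\big).\tag{2}$$
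Here KL is the Kullback–Leibler divergence and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The reason is that $s-\log(1+s)\le s^2$ for $s\ge-\frac12$.

Second, if a test between two laws has both error probabilities at most $\gamma\le\frac14$, then
$$\mathrm{KL}\ge(1-2\gamma)\log\frac{1-\gamma}{\gamma}\ge\frac13\log\frac1\gamma.\tag{3}$$

Third, let $Y$ be the norm of a Gaussian vector whose covariance operator has norm at most $\sigma$. Gaussian concentration [11] gives
$$\operatorname{Var}Y\le\sigma,\qquad\mathbb P(|Y-\mathbb EY|>s)\le2e^{-s^2/(2\sigma)}.\tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line.

## III. Information in the Consensus Response

The agents evolve according to
$$dx=(-Lx+u)\,dt+dW,\tag{5}$$
where $W$ is a two-sided standard Brownian motion in $\mathbb R^n$. The input is $u=\dot\mu+L\mu$, where the *nominal trajectory* $\mu$ is known, deterministic and locally absolutely continuous. The choice $\mu=0$ is the usual noisy agreement protocol.

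The nominal difference across a link is $\phi_e(t)=b_e^T\mu(t)$. The *load on $[0,T]$ is at most $\phi$* if
$$\frac1{T|\mathscr E|}\sum_e\int_0^T\phi_e(t)^2dt\le\phi^2.$$

The healthy network is in steady state, meaning that $x=\mu+\xi$ with
$$\xi(t)=\int_{-\infty}^te^{-(t-s)L}\Pi\,dW(s)+(I-\Pi)W(t),$$
up to an unknown constant common to all agents. When link $e$ fails, $L$ in (5) becomes $L'=L-b_eb_e^T$, and $u$ is unchanged.

Sensors occupy a set $\mathscr M$ of $m\ge1$ vertices, and $N=n/m$. Since the common constant is unknown, the data at time $T$ are the exact values of
$$x_p(t)-x_q(s),\qquad p,q\in\mathscr M,\quad-\infty<s,t\le T.\tag{6}$$
Let $\mathbb P_0$ be their law without failure, and $\mathbb P_e$ their law if $e$ fails at time $0$. Put $K_e(T)=\mathrm{KL}(\mathbb P_e\|\mathbb P_0)$.

The proof of the main theorem treats a failure as a source across the link, whose strength is the state difference across it. The divergence is essentially a product of two factors. One measures how visible such a source is, and is at most about $N^{-3/2}$ for most links. The other measures how much of its strength the designer can predict, and is at most about $N^{-1}+\phi^2$.

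**Theorem 1.** *For every $\Delta\ge2$ and $\varepsilon\in(0,1)$ there are $C$ and $N_0$ with the following property. Let $\mathscr G$ have degrees at most $\Delta$, and let $\mathscr M$ be any sensor set with $N\ge N_0$. Let $0<T\le N^{17/6}$, and let the load on $[0,T]$ be at most $\phi$. Then all but at most $\varepsilon n$ of the $\varepsilon$-redundant links satisfy*
$$K_e(T)\le C\,T\,\frac{1+N\phi^2}{N^{5/2}}\,\log^3N.$$

Some notation is needed for the proof. Let $H$ be the $m\times n$ matrix that selects the sensors. For real $\omega\ne0$ define
$$S_\omega=H(L^2+\omega^2)^{-1}H^T,\qquad P_\omega=(L-i\omega)^{-1}H^TS_\omega^{-1}H(L+i\omega)^{-1}.$$
Thus $P_\omega$ is the orthogonal projection, of rank $m$, onto the vectors $f\in\mathbb C^n$ for which $(L-i\omega)f$ vanishes outside $\mathscr M$. In particular,
$$P_\omega L\delta_v=-i\omega P_\omega\delta_v\qquad(v\notin\mathscr M).\tag{7}$$

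Let $\mathscr F$ consist of the $f\in L^2(\mathbb R;\mathbb R^n)$ whose transform $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ lies in the range of $P_\omega$ almost everywhere. The orthogonal projection $P$ onto $\mathscr F$ is the Fourier multiplier $P_\omega$. For each link, define the even functions
$$\alpha_e(\omega)=|P_\omega b_e|=|S_\omega^{-1/2}H(L+i\omega)^{-1}b_e|,$$
$$\beta_e(\omega)=|P_\omega(L-i\omega)^{-1}b_e|=|S_\omega^{-1/2}H(L^2+\omega^2)^{-1}b_e|,$$
and put
$$A_e=\sup_{f\in\mathscr F,\ \|f\|=1}\int_0^T(b_e^Tf)^2dt,\qquad\Theta_e=\frac1{2\pi}\int_{\mathbb R}\beta_e^2\,d\omega,\qquad c_e(t)=\tfrac12b_e^TL^+e^{-|t|L}b_e.$$

**Lemma 1.** *If $e$ is $\varepsilon$-redundant and $A_e\int_0^Tc_e\le\varepsilon^2/32$, then*
$$K_e(T)\le\frac{A_e}{\varepsilon^2}\Big(4T\Theta_e+\int_0^T\phi_e^2\Big)+\frac{2A_e^2T}{\varepsilon^4}\int_0^Tc_e^2.$$

**Proof.** Write $b=b_e$ and $W(f)=\int f^TdW$. After its known mean is subtracted, the healthy datum (6) equals $W(f)$, where
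$$f(t')=e^{-(t-t')L}\delta_p\mathbf 1_{t'\le t}-e^{-(s-t')L}\delta_q\mathbf 1_{t'\le s}.$$
This function decays exponentially at $-\infty$. Moreover, $(L-\partial_{t'})f$ vanishes outside $\mathscr M$, so $f\in\mathscr F$.

Drive the healthy state $x$ and the failed state $x'$ by the same noise, and put $\zeta=b^Tx'$. For $t\in[0,T]$,
$$x'(t)-x(t)=\int_0^te^{-(t-s)L}b\,\zeta(s)\,ds.\tag{8}$$
The kernel $b^Te^{-tL}b$ is nonnegative and has integral $R_e\le1-\varepsilon$. Multiplying (8) by $b^T$ and summing a Neumann series therefore gives
$$\zeta=J(\phi_e+b^T\xi),$$
where $J$ is a deterministic operator on $L^2[0,T]$ with $\|J\|\le1/\varepsilon$.

Define two operators from $L^2(\mathbb R;\mathbb R^n)$ to $L^2[0,T]$ by
$$Bf=b^TPf,\qquad(Zf)(t)=\int_{-\infty}^tb^Te^{-(t-s)L}f(s)\,ds.$$
Then $\|B\|^2=A_e$, and Plancherel's theorem gives $\|ZP\|_{HS}^2=T\Theta_e$. The operator $ZZ^*$ has kernel $c_e(t-s)$, so
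$$\|Z\|^2\le2\int_0^Tc_e,\qquad\|ZZ^*\|_{HS}^2\le2T\int_0^Tc_e^2.$$

By (8), the failure changes the datum $W(f)$ into
$$W(f)+\langle Bf,\zeta\rangle=W(f+Z^*J^*Bf)+\langle Bf,J\phi_e\rangle.$$
Take finitely many data, and an orthonormal basis for the span of their functions $f$. The corresponding combinations of the data have law $\mathcal N(0,I)$ under $\mathbb P_0$. Under $\mathbb P_e$ they have law $\mathcal N(h,I+E)$, where $|h|^2\le\varepsilon^{-2}A_e\int_0^T\phi_e^2$ and $E$ is a compression of
$$X+X^*+B^*JZZ^*J^*B,\qquad X=B^*JZP.$$
The hypothesis gives $\|X\|\le\frac14$, so $E\succeq-\frac12I$. Also,
$$\|E\|_{HS}\le\frac2\varepsilon(A_eT\Theta_e)^{1/2}+\frac{A_e}{\varepsilon^2}\Big(2T\int_0^Tc_e^2\Big)^{1/2}.$$
Apply (2). The lemma follows because $K_e(T)$ is the supremum of the divergences of the finite-dimensional marginals. ∎

A bound is said to hold for *typical links* if, for each $\theta>0$, it fails for at most $\theta n$ links once $N$ is large. Its constant and the threshold for $N$ may depend only on $\theta$ and $\Delta$.

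The next lemma is the main step. It applies the truncation device of Boccardo and Gallouët [12], from elliptic equations with measure data, to an embedding of the vertices in a Hilbert space. The embedding is modeled on the spectral embedding of [13].

**Lemma 2.** *If $T\le N^3$, typical links satisfy $A_e\le CN^{-3/2}\log^2N$.*

**Proof.** *Step 1: an average over frequencies.* Let $\nu$ be the probability measure proportional to $d\omega/\omega$ on $[\frac12N^{-5},\frac32N]$. Regard $L^2(\nu;\mathbb C^n)$ as a real Hilbert space, and let $F(v)$ be its element $\omega\mapsto P_\omega\delta_v$. Then
$$\sum_v\|F(v)\|^2=m,\qquad\|F(v)-F(w)\|^2=\int\alpha_{\{v,w\}}^2\,d\nu.$$
Put $LF(v)=\sum_{w\sim v}(F(v)-F(w))$, which is the function $\omega\mapsto P_\omega L\delta_v$. Its norm is at most $2\Delta$. By (7), it is orthogonal to $F(v)$ in the real inner product whenever $v\notin\mathscr M$.

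Let $\pi$ be the nearest-point projection onto the ball of radius $\rho=(\Delta/(\theta N))^{1/2}$ about the origin. Since $\pi F(v)$ is a real multiple of $F(v)$, summation by parts gives
$$\sum_{\{v,w\}\in\mathscr E}\langle\pi F(v)-\pi F(w),F(v)-F(w)\rangle=\sum_{v\in\mathscr M}\langle\pi F(v),LF(v)\rangle\le2\Delta\rho m.\tag{9}$$
Each term on the left is nonnegative, because projection onto a convex set is monotone. If both endpoints of $e$ are mapped into the ball, its term equals $\int\alpha_e^2d\nu$.

At most $m/\rho^2=\theta n/\Delta$ vertices are mapped outside the ball, and they meet at most $\theta n$ links. By (9), all but $\theta n$ of the other links satisfy
$$\int\alpha_e^2\,d\nu\le2\Big(\frac\Delta{\theta N}\Big)^{3/2}.\tag{10}$$

*Step 2: individual frequencies.* Let $e$ satisfy (10), and fix $\omega_0\in[N^{-5},N]$. For $s\in[-1,1]$ put $\omega=\omega_0(1+s/2)$ and
$$g(s)=S_{\omega_0}^{-1/2}H(L+i\omega)^{-1}b_e.$$
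Then $|g(0)|=\alpha_e(\omega_0)$. Since $S_\omega\preceq4S_{\omega_0}$, we also have $|g(s)|\le2\alpha_e(\omega)$.

The matrix $U=S_{\omega_0}^{-1/2}H(L+i\omega_0)^{-1}$ satisfies $UU^*=I$, and
$$g(s)=\sum_{j\ge0}(-is/2)^j\,U\omega_0^j(L+i\omega_0)^{-j}b_e.$$
The $j$-th term has norm at most $\sqrt2\,2^{-j}$. The first $k=\lceil\log_2N\rceil$ terms therefore form a polynomial $g_k$ within $3/N$ of $g$, and $g_k(0)=g(0)$.

Each Legendre polynomial, normalized to mean square one on $[-1,1]$, has square at most $2$ at the origin. Expanding $g_k$ in these polynomials and using Cauchy–Schwarz gives
$$\alpha_e(\omega_0)^2\le k\int_{-1}^1|g_k|^2ds\le Ck\Big(\int_{\omega_0/2}^{3\omega_0/2}\alpha_e^2\,\frac{d\omega}\omega+N^{-2}\Big)\le CN^{-3/2}\log^2N.$$

*Step 3: the remaining frequencies.* Discard the links that meet $\mathscr M$, of which there are at most $\Delta n/N$. For the others, (7) gives $\alpha_e(\omega)\le4\Delta/N$ when $|\omega|\ge N$.

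Split a unit vector $f\in\mathscr F$ at frequency $N^{-5}$. The low-frequency part satisfies $\sup_t(b_e^Tf_{\rm low}(t))^2\le N^{-5}$, by Fourier inversion and Cauchy–Schwarz. Hence
$$A_e\le2TN^{-5}+2\sup_{|\omega|\ge N^{-5}}\alpha_e(\omega)^2\le CN^{-3/2}\log^2N.$$
For large $N$, at most $3\theta n$ links have been excluded, and $\theta$ was arbitrary. ∎

**Lemma 3.** *Typical links satisfy $\Theta_e\le CN^{-1}\log N$ and $\int_0^{N^3}c_e^2\le C\log^2N$.*

**Proof.** Since $P_\omega$ has rank $m$,
$$\sum_e\beta_e(\omega)^2=\operatorname{tr}\big[P_\omega L(L^2+\omega^2)^{-1}\big]\le m\min\Big(\frac1{2|\omega|},\frac{2\Delta}{\omega^2}\Big).$$
The integral of this sum over $|\omega|\ge s:=N^{-2}$ is at most $Cm\log N$. For $|\omega|<s$, drop $P_\omega$ from the trace. Summing over the positive eigenvalues $\lambda$ of $L$ and using (1), that part of the integral is at most
$$\sum_\lambda2\arctan\frac s\lambda\le\sum_\lambda\frac{2\pi s}{s+\lambda}=2\pi s\int_0^\infty e^{-st}\operatorname{tr}(\Pi e^{-tL})\,dt\le Cn\sqrt s=Cm.$$
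Thus $\sum_e\Theta_e\le Cm\log N$, and Markov's inequality gives the first claim.

The function $c_e$ is nonnegative and decreasing on $[0,\infty)$. Write it as a mixture of indicators of intervals $[0,t]$. Minkowski's inequality then gives
$$\Big(\int_0^{N^3}c_e^2\Big)^{1/2}\le\frac12\int_0^{N^3}\frac{c_e(t)}{\sqrt t}\,dt.$$
Since $\sum_ec_e(t)=\frac12\operatorname{tr}(\Pi e^{-tL})$, the right sides sum to at most $Cn\log N$ by (1). Markov's inequality gives the second claim. ∎

**Proof of Theorem 1.** Typical links satisfy $\int_0^T\phi_e^2\le CT\phi^2$, again by Markov's inequality. Take $\theta=\varepsilon/4$ in this bound and in the three bounds of Lemmas 2 and 3. For a link satisfying all four,
$$A_e\int_0^Tc_e\le CN^{-3/2}\sqrt T\log^3N\le CN^{-1/12}\log^3N.$$
If the link is $\varepsilon$-redundant and $N$ is large, Lemma 1 applies and gives
$$K_e(T)\le CT\big(N^{-5/2}\log^3N+\phi^2N^{-3/2}\log^2N+N^{-3}\log^6N\big).$$
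The last term is absorbed by the first. ∎

**Corollary 1.** *For every $\Delta$ and $\eta>0$ there are $c>0$ and $N_0$ with the following property. Let $\mathscr G$ have degrees at most $\Delta$ and average degree at least $2+\eta$. Let $\mathscr M$ be any sensor set with $N\ge N_0$, let $e^{-N^{1/3}}\le\gamma\le\frac14$, and let the load on $[0,T]$ be at most $\phi$. If*
$$T\le c\,\frac{N^{5/2}\log(1/\gamma)}{(1+N\phi^2)\log^3N},\tag{11}$$
*then for at least $\eta n/4$ links $e$, no test between $\mathbb P_0$ and $\mathbb P_e$ has both error probabilities at most $\gamma$.*

**Proof.** Foster's identity gives $\sum_e(1-R_e)\ge\eta n/2$. Put $\varepsilon=\eta/(4\Delta)$. Links that are not $\varepsilon$-redundant contribute at most $\eta n/8$ to this sum, so at least $3\eta n/8$ links are $\varepsilon$-redundant.

For $c\le1$, (11) implies $T\le N^{17/6}$. The bound of Theorem 1 therefore holds for at least $\eta n/4$ links. For small $c$, it is below the threshold (3). ∎

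**Remark 1.** The same bound limits isolation. With $\gamma=\frac14$ and $c$ small, these links have $K_e(T)\le\frac1{10}$. By Pinsker's inequality, the laws of any two of them are at total variation distance less than $\frac12$. No rule can then name each of them correctly with probability $\frac34$.

## IV. Placement of the Sensors

Two design problems remain.

**Problem 1 (Detection).** Find a network, a sensor set and a test that detect every link failure within the time (11), up to logarithmic factors. Neither the link nor the time of failure is known.

**Problem 2 (Isolation).** After a failure, name the link within a comparable time.

Fix $D\ge3$. Let $\mathscr G$ be the torus $(\mathbb Z/\ell\mathbb Z)^D$, where $\ell/r\ge8$ is an even integer and $r$ is a sufficiently large integer. Put a sensor at each vertex whose coordinates are all multiples of $r$, so that $N=r^D$. In this section, constants and the threshold for $r$ depend only on $D$.

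A *monitor* is a vector $a=\delta_p-\delta_{p+3r\mathbf e_j}$, where $p\in\mathscr M$ and $\mathbf e_j$ is a coordinate vector. There are $Dm$ monitors, and each reads two sensors. For a large constant $C_0$, set
$$\sigma=\begin{cases}C_0r,&D=3,\\C_0\log r,&D=4,\\C_0,&D\ge5.\end{cases}$$

By symmetry and Foster's identity, $R_e<1/D$. Writing $b=b_e$, the Sherman–Morrison formula gives
$$L'^+=L^++\tau L^+bb^TL^+,\qquad\tau=\frac1{1-R_e}\in[1,\tfrac32].\tag{12}$$

**Lemma 4.** *The following hold for every link $e$.*

*(i) $|L'^+b|\le C$, and every monitor satisfies $|L^+a|^2\le\sigma$ and $|L'^+a|^2\le\sigma$.*

*(ii) For a suitable orientation of $e$, there is a monitor $a$ such that $k(t)=a^Te^{-tL}b$ is nonnegative for all $t\ge0$ and $\int_{r^2}^{2r^2}k\ge cr^{1-D}$.*

*(iii) If $\mu$ is constant and $|\phi_e|\le1$, the healthy steady-state law of $\Pi x$ has density at most $13$ with respect to its steady-state law without $e$.*

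**Proof.** (i) The eigenvalue of $L$ at frequency $\theta\in(2\pi/\ell)\mathbb Z^D\cap(-\pi,\pi]^D$ is at least $c|\theta|^2$. Hence
$$|L^+b|^2\le\frac Cn\sum_{\theta\ne0}|\theta|^{-2}\le C,\qquad|L^+a|^2\le\frac Cn\sum_{\theta\ne0}\frac{\min(1,r^2|\theta|^2)}{|\theta|^4}.$$
The last expression is $O(r)$, $O(\log r)$ or $O(1)$ in the three cases. Now use (12).

(ii) By symmetry, suppose that $e$ has direction $\mathbf e_1$. For some sensor $p$, it joins $v=p+(j,v_2,\dots,v_D)$ to $v+\mathbf e_1$, where $r\le j<2r$ and $0\le v_i<r$. Take $b=\delta_v-\delta_{v+\mathbf e_1}$ and $a=\delta_p-\delta_{p+3r\mathbf e_1}$.

Let $g_t$ be the heat kernel of the cycle of length $\ell$, and put $d_t(j)=g_t(j)-g_t(j+1)$. Then
$$k(t)=\big[d_t(j)+d_t(3r-j-1)\big]\prod_{i=2}^Dg_t(v_i).$$
The maximum principle gives $d_t(j)\ge0$ for $0\le j<\ell/2$, so $k\ge0$. It suffices to prove
$$d_t(j)\ge cr^{-2}\qquad(r\le j<2r,\quad r^2\le t\le2r^2).\tag{13}$$
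Indeed, summing (13) over $j$ also gives $g_t(v_i)\ge g_t(r)\ge c/r$.

If (13) fails, then $r^2d_t(j)\to0$ along a sequence with $r\to\infty$. Pass to a subsequence on which $t/r^2\to t_0\in[1,2]$, $j/r\to x_0\in[1,2]$ and $\ell/r\to\Lambda\in[8,\infty]$. The Fourier series is
$$r^2d_t(j)=\frac r\ell\sum_\theta e^{-4t\sin^2(\theta/2)}\,2r\sin(\theta/2)\sin\big((j+\tfrac12)\theta\big).$$
Its summands are bounded by $|r\theta|e^{-c(r\theta)^2}$. It therefore converges to $-\partial_xG_{t_0}(x_0)$, where $G$ is the heat kernel of the circle of length $\Lambda$, or of the line if $\Lambda=\infty$. This limit is positive because $0<x_0<\Lambda/2$, a contradiction.

(iii) The two densities are proportional to $e^{-x^TLx+2u^Tx}$ and $e^{-x^TL'x+2u^Tx}$. Let $\mathbb E'$ denote expectation under the second. By Jensen's inequality and (12), their ratio is
$$\frac{e^{-(b^Tx)^2}}{\mathbb E'e^{-(b^Tx)^2}}\le e^{\mathbb E'(b^Tx)^2}=e^{\tau R_e/2+\tau^2\phi_e^2}\le e^{5/2}<13.\qquad∎$$

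### A. Detection of All Failures

Fix $0<\gamma\le\frac14$ and a large constant $C_1$. Put
$$\lambda=r^{-2},\qquad h=C_1\sqrt{\sigma\log(1/\gamma)},\qquad Q=\tfrac12a^T\big(L^+-(L+\lambda)^{-1}\big)a.$$

**Routine 1.** Divide time into windows $[s,s+T]$. In each window, every monitor $a$ does the following.

1. Form the residual $y=a^T(x-\mu)$ and its low-pass version $z(t)=\lambda\int_s^te^{-\lambda(t-t')}y(t')\,dt'$.
2. Compute $Y_1=T^{-1/2}\int_s^{s+T}y$ and $Y_2=\big(\int_s^{s+T}z^2\big)^{1/2}$.
3. Raise an alarm if $|Y_1|>h$ or $Y_2>\sqrt{TQ}+h$.

**Theorem 2.** *On the torus above, let $\mu$ be constant, with $|\phi_e|=\phi\in[0,1]$ on every link. An example is $\mu_v=\frac\phi2(-1)^{v_1+\dots+v_D}$. For a large constant $C$, take*
$$T=C\log(1/\gamma)\min\big(\sigma^2r^{4D-6},\ \sigma r^{2D-2}/\phi^2\big).\tag{14}$$
*Without failure, a given monitor raises an alarm in a given window with probability at most $\gamma$. If any one link fails at any fixed time, an alarm follows within time $2T$ with probability at least $1-\gamma$. For $D=4$,*
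$$T\le C\,\frac{N^{5/2}\log^2N\,\log(1/\gamma)}{1+N\phi^2}.$$

**Proof.** In the healthy steady state, $y$ is centered and has spectral density $a^T(L^2+\omega^2)^{-1}a\le\sigma$. The filter has gain at most one. Thus $\operatorname{Var}Y_1\le\sigma$, and (4) applies to $Y_2$.

Let $z_\infty$ be the output of the same filter started at $-\infty$. Its variance is
$$\frac1{2\pi}\int\frac{\lambda^2}{\lambda^2+\omega^2}\,a^T(L^2+\omega^2)^{-1}a\,d\omega=Q\le\frac{\lambda\sigma}2.$$
Since $z(t)=z_\infty(t)-e^{-\lambda(t-s)}z_\infty(s)$,
$$\big|(\mathbb EY_2^2)^{1/2}-\sqrt{TQ}\big|\le\tfrac12\sqrt\sigma.\tag{15}$$
Together with (4), this proves the false-alarm bound for large $C_1$.

Now consider the steady state without $e$, and the monitor from Lemma 4(ii). Define $Q'$ as $Q$, with $L'$ in place of $L$. The same covariance bounds hold, and (15) holds with $Q'$ for the centered residual. A nonzero mean can only increase $\mathbb EY_2^2$. For large $C_1$, the monitor therefore misses with probability at most $\gamma/13$, provided that
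$$\sqrt T\,|\mathbb E'y|\ge2h\qquad\text{or}\qquad\sqrt T\big(\sqrt{Q'}-\sqrt Q\big)\ge2h.\tag{16}$$

Put $k_0=\int_0^\infty k=a^TL^+b$ and $k_\lambda=\int_0^\infty e^{-\lambda t}k=a^T(L+\lambda)^{-1}b$. Lemma 4(ii) gives $k_\lambda\ge0$ and $k_0-k_\lambda\ge cr^{1-D}$. By (12),
$$|\mathbb E'y|=\tau k_0\phi\ge cr^{1-D}\phi.$$
Also $b^T(L+\lambda)^{-1}b\le R_e$, so the Sherman–Morrison formula gives
$$2(Q'-Q)=\frac{k_0^2}{1-R_e}-\frac{k_\lambda^2}{1-b^T(L+\lambda)^{-1}b}\ge(k_0-k_\lambda)^2\ge cr^{2-2D}.$$
Since $Q'\le\lambda\sigma/2$, it follows that $\sqrt{Q'}-\sqrt Q\ge cr^{3-2D}/\sqrt\sigma$. Thus (14) implies (16).

The actual network starts from the healthy steady state at the time of failure. By Lemma 4(iii) and the Markov property, this multiplies the probability of any later event concerning $\Pi x$ by at most $13$. Apply this to the first complete window after the failure. ∎

**Remark 2.** Replacing $\gamma$ by $\gamma/(Dm)$ controls false alarms over the whole network. Hence the four-dimensional torus solves Problem 1.

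### B. Isolation of All Failures

Orient every link from its even to its odd endpoint, according to the parity of the coordinate sum. Label the vertices by distinct strings of $\kappa=\lceil\log_2n\rceil$ bits. For $1\le i\le\kappa$, define the following patterns, each zero at all other vertices:

- $\mu^0$ equals $\phi$ at the even vertices.
- $\mu^i$ equals $\phi$ at the even vertices whose $i$-th bit is one.
- $\mu^{\kappa+i}$ equals $-\phi$ at the odd vertices whose $i$-th bit is one.

Then $b_e^T\mu^i=\phi s_i$ for $0\le i\le2\kappa$, where $s_0=1$ and the bits $s_1,\dots,s_{2\kappa}$ spell the labels of the endpoints of $e$.

**Routine 2.**

1. For $i=0,\dots,2\kappa$, move $\mu$ linearly to $\mu^i$ in unit time, and hold it for time $T$. For every monitor $a$, record the average $\bar y_a^i$ of $a^T(x-\mu)$ while $\mu^i$ is held.
2. Choose a monitor $a$ that maximizes $|\bar y_a^0|$.
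3. Declare $s_i=1$ if $|\bar y_a^i|>\frac12|\bar y_a^0|$, and $s_i=0$ otherwise.

**Theorem 3.** *In the setting of Theorem 2, let $\phi>0$, and suppose that exactly one link has failed when Routine 2 starts. Take $T=C\sigma r^{2D-2}\phi^{-2}\log(n/\gamma)$ with $C$ large. For any fixed failure and starting times, the routine names the link with probability at least $1-\gamma$. It keeps $|\phi_e(t)|\le\phi$ on every link. For $D=4$, its duration is at most*
$$C\,N^{3/2}\phi^{-2}\,\log N\,\log n\,\log(n/\gamma).$$

**Proof.** After the failure, write $x-\mu=w+\xi'$, where
$$\dot w=-L'w+b\phi_e(t),\qquad d\xi'=-L'\xi'dt+dW,$$
and $w=0$ at the time of failure. The total variation of $\phi_e$ is at most $C\kappa\phi$. Integration by parts in the solution formula for $w$, with $|L'^+b|\le C$, gives $|w(t)|\le C\kappa\phi$.

Integrate the equation for $w$ over the $i$-th holding period and multiply by $a^TL'^+$. By Lemma 4(i),
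$$\Big|\frac1T\int a^Tw-\phi s_i\,a^TL'^+b\Big|\le\frac{C\sqrt\sigma\,\kappa\phi}T.$$
In the failed steady state, each average of $a^T\xi'$ is a centered Gaussian variable of variance at most $\sigma/T$. Use a union bound, and Lemma 4(iii) with zero input. With probability at least $1-\gamma$, all $Dm(2\kappa+1)$ of these averages are at most $C\sqrt{\sigma\log(n/\gamma)/T}$ in absolute value.

Put $g=\max_a|a^TL'^+b|$. Lemma 4(ii) and (12) give $g\ge cr^{1-D}$. On the event above, the choice of $T$ ensures that
$$|\bar y_a^i-\phi s_i\,a^TL'^+b|\le\phi g/10\qquad\text{for all }a,i.$$
The chosen monitor therefore has $|\bar y_a^0|\ge0.9\,\phi g$. If $s_i=1$, then $|\bar y_a^i|\ge|\bar y_a^0|-0.2\,\phi g$. If $s_i=0$, then $|\bar y_a^i|\le0.1\,\phi g$. Every bit is read correctly. ∎

By Remark 1, this solves Problem 2 for $N^{-1/2}\le\phi\le1$, up to logarithms of $n$.

## V. Examples and Discussions

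The first example compares tori of different dimensions. Define
$$z_D=\max\Big(2+\frac2D,\ 4-\frac6D\Big),\qquad a_D=\max\Big(1+\frac2D,\ 2-\frac2D\Big).$$
For $D\ge3$, the time (14) equals $\min(N^{z_D},N^{a_D}/\phi^2)$ up to logarithmic factors. The next theorem shows that no other placement of the sensors improves these exponents.

| $D$ | 2 | 3 | **4** | 5 | 6 |
|---|---|---|---|---|---|
| $z_D$ (no load) | 3 | 8/3 | **5/2** | 14/5 | 3 |
| $a_D$ (unit load) | 2 | 5/3 | **3/2** | 8/5 | 5/3 |

For $D=2$, the entries are claimed only as lower bounds.

**Theorem 4.** *For every $D\ge2$ there are $c>0$ and $N_0$ with the following property. Let $\mathscr M$ be any sensor set on $(\mathbb Z/\ell\mathbb Z)^D$ with $N\ge N_0$. Let $e^{-N^{1/3}}\le\gamma\le\frac14$, and let the load on $[0,T]$ be at most $\phi$. If*
$$T\le c\log(1/\gamma)\min\big(N^{z_D}/\log N,\ N^{a_D}/\phi^2\big),$$
*then for at least half of the links $e$, no test between $\mathbb P_0$ and $\mathbb P_e$ has both error probabilities at most $\gamma$.*

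**Proof.** Put $r=N^{1/D}$. Call a link *far* if its distance from $\mathscr M$ is at least $c_0r$. Choose $c_0$ so small that at least seven eighths of the links are far. Every link is $\frac12$-redundant, and $A_e\le\sup_\omega\alpha_e(\omega)^2$. Symmetry and the Fourier series give
$$c_e(t)=\frac{\operatorname{tr}(\Pi e^{-tL})}{2Dn}\le C(1+t)^{-D/2}.\tag{17}$$

*The case $D\le4$.* Let $f$ be a unit vector in the range of $P_\omega$. Outside $\mathscr M$ we have $Lf=i\omega f$, and hence
$$(L|f|^2)(v)=-\sum_{w\sim v}|f(v)-f(w)|^2.\tag{18}$$
Take a cutoff $\psi\ge0$ that vanishes on $\mathscr M$, equals one on a ball of radius $cr$ about a far link, and satisfies $|L\psi|\le Cr^{-2}$ pointwise. Summing (18) against $\psi$ bounds the sum of the squared differences of $f$ in this ball by $Cr^{-2}$.

The difference $f(\cdot+\mathbf e_j)-f$ solves the same equation in the ball. Its squared modulus is therefore subharmonic, by (18). A nonnegative subharmonic function on a lattice ball is, at the center, at most $C$ times its average (a consequence of the exit estimates in [14, Ch. 6]). Thus $|b_e^Tf|^2\le Cr^{-D-2}$.

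Far links therefore have $A_e\le CN^{-a_D}$. Lemma 3 gives $\Theta_e\le CN^{-1}\log N$ for typical links.

*The case $D\ge5$.* For any vertex $p$, let $d_p$ be its distance to $e$, and put $k_p(t)=\delta_p^Te^{-tL}b_e$. The standard gradient estimate is
$$|k_p(t)|+|\dot k_p(t)|\le C(1+d_p+\sqrt t)^{-D-1}.\tag{19}$$
To verify it on $\mathbb Z^D$, shift each contour in the Fourier integral by $\pm i(1+t)^{-1/2}$. This gives $|k_p(t)|\le C(1+t)^{-(D+1)/2}e^{-d_p/\sqrt{1+t}}$. On the torus, sum over periods if $t\le\ell^2$, and use the Fourier series if $t>\ell^2$. The bound on $\dot k_p$ follows from the heat equation.

We have $S_\omega^{-1}\preceq C(1+\omega^2)I$. The function $\delta_p^T(L+i\omega)^{-1}b_e$ is the transform of $k_p\mathbf 1_{t\ge0}$, and $\delta_p^T(L^2+\omega^2)^{-1}b_e$ is the transform of $\frac12\int_{|t|}^\infty k_p$. For a far link, $k_p(0)=0$ at every sensor. Hence (19) and Plancherel's theorem give
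$$A_e\le C\sum_{p\in\mathscr M}\Big(\int_0^\infty|k_p|+|\dot k_p|\Big)^2\le C\sum_{p\in\mathscr M}d_p^{2-2D},$$
$$\Theta_e\le C\sum_{p\in\mathscr M}\int_0^\infty\Big[\Big(\int_t^\infty k_p\Big)^2+k_p(t)^2\Big]dt\le C\sum_{p\in\mathscr M}d_p^{4-2D}.$$
For $s>D$, the sum of $\sum_{p\in\mathscr M}d_p^{-s}$ over the far links is at most $Cmr^{D-s}=Cnr^{-s}$. Typical far links therefore have $A_e\le Cr^{2-2D}$ and $\Theta_e\le Cr^{4-2D}$.

In both cases, at least half of the links satisfy
$$A_e\le CN^{-a_D},\qquad\Theta_e\le CN^{a_D-z_D}\log N,\qquad\int_0^T\phi_e^2\le CT\phi^2.$$
Since $T\le N^5$, (17) shows that Lemma 1 applies for large $N$, and that $\int_0^Tc_e^2\le C$. Using $2a_D\ge z_D$,
$$K_e(T)\le CT\big(N^{-z_D}\log N+\phi^2N^{-a_D}\big).$$
The theorem follows from (3). ∎

Inequality (9) suggests why the best dimension is four. It is nearly an equality when each sensor emits a unit flux and the resulting potential at a typical vertex is of order $N^{-1/2}$. For $D\ge3$, the potential at distance $N^{1/D}$ from a unit source is of order $N^{2/D-1}$. The two agree exactly when $D=4$.

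The second example shows that the condition on the average degree in Corollary 1 cannot be dropped. Take an undirected cycle with $\mu=0$ and a sensor at every $N$-th vertex. Let $p,q$ be the consecutive sensors on either side of a link, and put $a=\delta_p-\delta_q$. Without failure, $a^Tx$ has variance $\frac12a^TL^+a\le N/2$.

After the link fails, the network is a path, with $p$ and $q$ near opposite ends. Its nonconstant eigenvectors are $\sqrt{2/n}\cos(\pi k(j+\frac12)/n)$, with eigenvalues at most $(\pi k/n)^2$. Suppose that $N^2\le T\le n^2/16$. For each odd $k\le n/(4\sqrt T)$, the squared inner product of the eigenvector with $a$ is at least $4/n$. Hence
$$\operatorname{Var}\big(a^Tx(T)\big)\ge\int_0^T|e^{-tL'}a|^2dt\ge c\sqrt T.$$
For a large constant $C$ and sufficiently many sensors, thresholding $|a^Tx(T)|$ at $T=CN^2$ thus detects the failure with both error probabilities at most $\frac14$.

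## VI. Conclusions

Among noisy undirected agreement networks with bounded degrees, average degree at least $2+\eta$ and open-loop load $\phi\le1$, the best time for detecting every link failure is $N^{5/2}/(1+N\phi^2)$, up to logarithmic factors. In terms of sensors, an unloaded network of $n$ agents needs about $nT^{-2/5}$ of them to meet a deadline $T$. The four-dimensional torus attains the bound, and tori of the other dimensions $D\ge2$ do not.

The exact logarithmic factor and the optimal time for isolation without probing remain open. Directed links and inputs chosen by feedback are not covered.
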